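\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}

\title{Sharp Causal Bounds for Dynamic Treatment Regimes\\
under Persistent Reversible Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic treatment regimes when an unmeasured process affects treatments and states at every stage, in addition to arbitrary contemporaneous confounding. The process may be continuous-valued, may respond to the observed state, and may last forever. We require it to evolve reversibly while the observed state is unchanged, as a one-dimensional diffusion does, and we require the observational mechanism to be stable in time. We show that the observational law then determines the joint law of the data and a latent vector of cycle ratios, with no proxy and no completeness condition. Our main result gives sharp bounds on the value of a regime, by backward induction, at every law generated by a model whose hidden states have distinct cycle ratios. Rival models need not have this property if they start in equilibrium. In particular, when the observed process is Markov, the bounds of \citet{AF} remain valid and sharp against reversible confounders of any dimension, strength and duration that start in equilibrium. We also prove a compactness theorem that yields confidence sets converging to the sharp bounds, without any assumption on the time scale of the confounder.
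\end{abstract}

\section{Introduction}

A dynamic treatment regime $d=(d_0,\dots,d_{T-1})$ assigns treatment $d_t(S_t)$ to a subject in state $S_t$. We want to learn its value,
\[
V^d=\E[Y^d],
\]
from observational data. The g-formula of \citet{Robins} does this when there is no unmeasured confounding. \citet{AF} allow a new, independent confounder at each stage. They show that local bounds of the kind introduced by \citet{Manski}, combined by backward induction, give the sharp range of $V^d$. No sensitivity parameter is needed, because the restriction concerns the duration of the confounder and not its strength.

Their model excludes frailty, unrecorded disease severity and every other confounder that outlives one visit. They leave this case open, anticipating that validity may partly survive but that sharpness in general will not. The difficulty is real. A confounder lasting only two stages can push $V^d$ outside their bounds while leaving the observed process exactly Markov (Section~\ref{sec:counter}).

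This paper shows that both validity and sharpness survive for a large class of persistent confounders, those with reversible dynamics. The class includes fixed traits, positively autocorrelated Gaussian AR(1) processes, birth--death processes and one-dimensional diffusions. Neither the dynamics nor the hidden state space is assumed known. There are three results.

First, the observational law determines the joint law of the observed process and a vector $\Lambda_t$ of \emph{cycle ratios}, which are generalized odds ratios of the transition table at the current hidden state (Theorem~\ref{thm:recon}). The proof uses the visits at which the observed state does not change. Suitable signed combinations of such waiting periods undo the motion of the confounder.

Second, suppose that the data can be generated by a model in which $\Lambda_t$ determines the hidden state. Then the sharp bounds are those one would obtain by observing the persistent confounder (Theorem~\ref{thm:main}). This holds among all models of that kind, whatever the dependence at baseline. It also holds among all reversible models that start in equilibrium, however large their hidden spaces. Only the contemporaneous confounder then contributes to the width of the bounds. When it is absent, $V^d$ is point identified.

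Third, the analyst need not decide where transient confounding ends and persistent confounding begins. For confounders that evolve autonomously in continuous time, the model with both kinds is compact (Theorem~\ref{thm:compact}): a component too fast to be detected acts, in the limit, as a contemporaneous confounder. This gives honest confidence sets that converge to the sharp bounds. For nearly Markov data we also give an explicit bound that uses only three transitions (Proposition~\ref{prop:three}).

\paragraph{Related work.}
Our local feasible sets, and the construction that realizes them, are those of \citet{AF} with one additional argument. The recursion is robust dynamic programming \citep{Iyengar}. What is new is that its output, which depends on an unobserved process, is determined by the data.

\citet{BSZ} deduce memoryless confounding from the observed Markov property by assuming faithfulness, that is, by assuming that the effects of a confounder do not cancel in the observational law. In our setting the absence of such cancellation is proved, with a quantitative version, and non-Markov laws are covered too. Sensitivity analyses such as \citet{Kausik} treat confounders with memory by limiting their strength.

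Proximal methods identify regime values under persistent confounding through rank or completeness conditions \citep{Miao,Tennenholtz,BK}. A finite window of finite-valued observations cannot be complete for a confounder with infinitely many values, which is a case covered here. The closest identification result we know is that of \citet{HuShum}. They also distinguish hidden states by cross-ratios of transition probabilities, and our separation condition is a version of theirs. They further assume that operators linking hidden and observed variables are injective. Reversibility replaces that assumption. For hidden Markov models, \citet{AHL} dispense with linear independence of the emission laws when the hidden space is finite, and \citet{GLL} allow a general hidden space when the noise is additive.

We borrow three classical ideas. Reversibility is used to recover a fully observed process from discrete samples by \citet{HS}. The inversion in Theorem~\ref{thm:recon} is the iteration of \citet{Landweber}. The last step of Lemma~\ref{lem:rigid} is a general-space form of the lumpability theorem of \citet{BR}.

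\paragraph{Organization.}
Section~2 sets out the model. Section~3 defines the local feasible sets and proves the reconstruction theorem. Section~4 gives the sharp bounds and treats finite follow-up. Section~5 works three examples and Section~6 concludes. The two longer proofs are in the appendices.

\section{Causal Model}

\subsection{Variables and Assumptions}

Fix a finite state space $\cS$, a finite treatment space $\cA$, and nonempty structural successor sets $\cS(s,a)\subseteq\cS$. A \emph{move} is a triple $e=(s,a,s')$ with $s'\in\cS(s,a)$. We write $e^-=s$ and $e^+=s'$, and regard the moves as the edges of a directed multigraph on $\cS$.

For $t=0,1,2,\dots$, the structural equations are
\begin{equation}\label{eq:scm}
\begin{aligned}
A_t&=f_t^A(S_t,Z_t,U_t,\varepsilon_t^A),\\
S_{t+1}&=f_{t+1}^S(S_t,A_t,Z_t,U_t,\varepsilon_{t+1}^S),\\
Z_{t+1}&=f^Z(S_{t+1},Z_t,\varepsilon_{t+1}^Z).
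\end{aligned}
\end{equation}
The map $f^S_{t+1}(s,a,\cdot)$ takes values in $\cS(s,a)$. The pair $(S_0,Z_0)$, the $U_t$ and the noise terms are mutually independent, and the $\varepsilon_t^Z$ are identically distributed. Only $S_t$ and $A_t$ are observed. We write $E_t=(S_t,A_t,S_{t+1})$, and $P_M$ for the law of the whole observed sequence in a structural causal model (SCM) $M$.

The \emph{persistent confounder} $Z_t$ takes values in a standard Borel space $\cZ$ that depends on the SCM. Its transition kernel $K_s(z,\cdot)$ is the law of $f^Z(s,z,\varepsilon_1^Z)$. Treatment can act on it through the state, which may record the latest treatment. The \emph{contemporaneous confounder} $U_t$ is permitted at the stages in a given set $G\subseteq\{0,1,\dots\}$ and is absent at the others. When $\cZ$ is a single point, \eqref{eq:scm} is a model of \citet{AF}, and $G$ lists its bidirected edges.

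Fix a horizon $T$ and an outcome $Y=y(S_T)$. A regime $d$ replaces the first equation by $A_t=d_t(S_t)$ for $t<T$. The resulting mean of $Y$ is $V^d(M)$.

\begin{assumption}[Successor sets]\label{ass:graph}
The multigraph of moves is strongly connected and has a loop at every state.
\end{assumption}

\begin{assumption}[Stable table]\label{ass:table}
The probability $p_e(z)$ that the first two equations of \eqref{eq:scm} produce the move $e$ from $(S_t,Z_t)=(e^-,z)$ does not depend on $t$. Moreover, $\inf_{e,z}p_e(z)>0$.
\end{assumption}

\begin{assumption}[Reversibility]\label{ass:rev}
There are probability measures $\mu_s$ on $\cZ$ and a constant $C$ such that $\mu_s\le C\mu_{s'}$ for all $s,s'$. Each $K_s$ is reversible with respect to $\mu_s$ and positive definite:
\[
\langle h,K_sh\rangle_s>0\qquad\text{for all nonzero }h\in L^2(\mu_s).
\]
The baseline law is $\Pr(S_0=s,Z_0\in dz)=\nu_s(z)\mu_s(dz)$ with $\nu_s\in L^2(\mu_s)$.
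\end{assumption}

Here $\langle\cdot,\cdot\rangle_s$ is the inner product of $L^2(\mu_s)$. These spaces coincide and have equivalent norms. From now on, a \emph{model} is an SCM of the form \eqref{eq:scm} satisfying the three assumptions. The constants in the assumptions may vary from model to model, and they do not enter the sharp bounds.

\begin{remark}
If $K_s$ is the time-one kernel of a strongly continuous reversible Markov semigroup, then $K_s=e^{-L_s}$ for a nonnegative self-adjoint $L_s$. Positive definiteness is then automatic. Assumption~\ref{ass:rev} therefore covers fixed traits ($K_s=I$) and autonomous Langevin diffusions in any dimension. It also covers irreducible finite birth--death processes, and reflecting diffusions on a compact interval with smooth nondegenerate coefficients. In these last two cases the rates or coefficients may depend freely on $s$. The joint process $(S_t,Z_t)$ need not be reversible or stationary.
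\end{remark}

\begin{definition}
A model \emph{starts in equilibrium} if, for every $s$, we have $\Pr(S_0=s)>0$ and the law of $Z_0$ given $S_0=s$ is $\mu_s$. It is \emph{autonomous} if $K_s=K$ and $\mu_s=\mu$ do not depend on $s$.
\end{definition}

For an autonomous model, starting in equilibrium means that $Z$ is stationary and that $S_0$ has full support and is independent of $Z$. Independence of $S_0$ from the confounders is also assumed by \citet{AF}.

\subsection{The Trajectory Factorization}

We identify a bounded function on $\cZ$ with the operator of multiplication by it. Let $e_0,\dots,e_n$ be a walk with $e_t=(s_t,a_t,s_{t+1})$, and let $h_0,\dots,h_n$ be bounded functions. Independence of the noise terms gives
\begin{equation}\label{eq:factor}
\E\Bigl[\prod_{t=0}^n\ind\{E_t=e_t\}\,h_t(Z_t)\Bigr]
=\bigl\langle \nu_{s_0},\;
h_0p_{e_0}K_{s_1}h_1p_{e_1}K_{s_2}\cdots K_{s_n}h_np_{e_n}\bigr\rangle_{s_0}.
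\end{equation}
Let $\kappa_t(\cdot\mid s,a,z)$ be the law of $f^S_{t+1}(s,a,z,U_t,\varepsilon^S_{t+1})$. Under a regime $d$, the same formula holds for $n<T$ with $p_{e_t}$ replaced by $\ind\{a_t=d_t(s_t)\}\,\kappa_t(s_{t+1}\mid s_t,a_t,\cdot)$.

\section{Local Feasible Sets and Cycle Ratios}

\subsection{Feasible Sets Given the Hidden State}

Write $\pi(a\mid s,z)=\sum_{s'}p_{(s,a,s')}(z)$. Define a set of distributions on $\cS(s,a)$ by
\[
\cQ_t(s,a,z)=
\begin{cases}
\{q:\ q(s')\ge p_{(s,a,s')}(z)\text{ for all }s'\in\cS(s,a)\},&t\in G,\\[2pt]
\{p_{(s,a,\cdot)}(z)/\pi(a\mid s,z)\},&t\notin G.
\end{cases}
\]

\begin{definition}[Oracle bounds]
For a model $M$ and a regime $d$, set $\overline W_T(s,z)=y(s)$ and
\begin{equation}\label{eq:rec}
\overline W_t(s,z)=\max_{q\in\cQ_t(s,d_t(s),z)}\ \sum_{s'}q(s')\int \overline W_{t+1}(s',z')\,K_{s'}(z,dz').
\end{equation}
Put $\overline\theta^d(M)=\E[\overline W_0(S_0,Z_0)]$. Define $\underline W_t$ and $\underline\theta^d(M)$ in the same way with minima.
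\end{definition}

\begin{proposition}\label{prop:oracle}
For every model, $\underline\theta^d(M)\le V^d(M)\le\overline\theta^d(M)$. Every point of this interval is the value of $d$ in a model with the same $\cZ$, $K_s$, $\mu_s$, $\nu_s$ and $p$, and hence the same observational law.
\end{proposition}

\begin{proof}
When the natural treatment is $a$, the natural next state is the response to $a$. Hence $\kappa_t(s'\mid s,a,z)\ge p_{(s,a,s')}(z)$. If $t\notin G$, the two equations have independent noise and $p=\pi\kappa_t$. In both cases $\kappa_t\in\cQ_t$. The true value function satisfies \eqref{eq:rec} with $q=\kappa_t$ in place of the maximum, so the inequalities follow by downward induction.

Conversely, every Borel selection $q_t(\cdot\mid s,a,z)\in\cQ_t(s,a,z)$ can be realized. For $t\notin G$, draw the treatment from $\pi$ and the response from $q_t$ using separate noise terms. For $t\in G$, use a uniform $U_t$ to draw a pair $(B,X)$ from the table at $(s,z)$, and set $A_t=B$. Let the response to $a$ be $X$ if $B=a$. If $B\ne a$, draw it from
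\[
\frac{q_t(\cdot\mid s,a,z)-p_{(s,a,\cdot)}(z)}{1-\pi(a\mid s,z)}.
\]
This reproduces the table and gives $\kappa_t=q_t$.

For $t\in G$, a Borel maximizer in \eqref{eq:rec} puts the free mass $1-\pi$ on the first best successor. A minimizer is found in the same way. Convex combinations of the two selections are feasible, and their values vary continuously from one endpoint to the other.
\end{proof}

The oracle bounds involve the hidden space, its dynamics and the table $p(z)$. It remains to show that the data determine them.

\subsection{Reconstruction of the Cycle Ratios}

Let
\[
\sigma_s(z)=\sum_{e:\,e^-=e^+=s}p_e(z)
\]
be the probability of staying at $s$. By Assumptions~\ref{ass:graph} and~\ref{ass:table}, it is bounded away from zero.

\begin{definition}[Cycle ratios]
For a closed walk $w=(e_1,\dots,e_k)$, set
\[
\rho_w(z)=\prod_{i=1}^k\frac{p_{e_i}(z)}{\sigma_{e_i^+}(z)},
\]
with $\rho_w=1$ for the empty walk. Let $\ell(z)$ be the finite vector of the $\rho_\gamma(z)$ over all simple cycles $\gamma$, loops included. Write $\Lambda_t=\ell(Z_t)$.
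\end{definition}

For a loop $(s,a,s)$, the cycle ratio is the probability of treatment $a$ among subjects with hidden state $z$ who stay at $s$. For a cycle of length two, it compares crossing between the two states with remaining in them. The vector $\Lambda_t$ is not observed, but it takes values in the same space in every model.

\begin{theorem}[Reconstruction]\label{thm:recon}
Two models with the same observational law give the same law to the process $(S_t,A_t,\Lambda_t)_{t\ge0}$.
\end{theorem}

\begin{proof}
Call a quantity \emph{determined} if it is the same in any two models with the same observational law. For a walk $e_0,\dots,e_n$ and operators $J_1,\dots,J_n$, consider
\begin{equation}\label{eq:word}
\bigl\langle\nu_{s_0},\,p_{e_0}J_1p_{e_1}J_2\cdots J_np_{e_n}\bigr\rangle_{s_0}.
\end{equation}

\emph{Step 1: waiting.} Take $J_t=K_{s_t}(\sigma_{s_t}K_{s_t})^{j_t}$ with $j_t\ge0$. By \eqref{eq:factor}, the quantity \eqref{eq:word} is then the probability of an observable event. The subject follows the walk, but makes $j_t$ extra loops at $s_t$, with any treatments, just before the move $e_t$. Now define
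\[
J_{s,m}=K_s\sum_{j=0}^{m-1}(I-\sigma_sK_s)^j.
\]
This is a linear combination of the operators $K_s(\sigma_sK_s)^j$, with coefficients that do not depend on the model. By multilinearity, \eqref{eq:word} is determined whenever each $J_t$ is either $K_{s_t}$ or $J_{s_t,m}$.

\emph{Step 2: freezing the confounder.} Let $B_s=\sigma_s^{1/2}K_s\sigma_s^{1/2}$. Summing the geometric series gives
\[
\sigma_sJ_{s,m}=I-(I-\sigma_sK_s)^m=I-\sigma_s^{1/2}(I-B_s)^m\sigma_s^{-1/2}.
\]
On $L^2(\mu_s)$, the operator $B_s$ is self-adjoint and injective, and $0\le B_s\le I$. By the spectral theorem, the contractions $(I-B_s)^m$ converge strongly to zero. Thus the $J_{s,m}$ are uniformly bounded and converge strongly to multiplication by $1/\sigma_s$. Finite products of uniformly bounded, strongly convergent operators converge strongly. Hence \eqref{eq:word} is determined whenever each $J_t$ is either $K_{s_t}$ or $1/\sigma_{s_t}$.

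\emph{Step 3: inserting cycles.} For each $t\le n$, let $w_t$ be a closed walk based at $s_t$. Apply Step~2 to the walk $w_0e_0w_1e_1\cdots w_ne_n$. After every move $e$ belonging to some $w_t$, use the operator $1/\sigma_{e^+}$. Elsewhere keep the kernel. The result is the right side of \eqref{eq:factor} with $h_t=\rho_{w_t}$. Therefore
\begin{equation}\label{eq:moments}
\E\Bigl[\prod_{t=0}^n\ind\{E_t=e_t\}\,\rho_{w_t}(Z_t)\Bigr]\quad\text{is determined.}
\end{equation}

\emph{Step 4: moments.} For each state $s$ and simple cycle $\gamma$, choose a walk $u$ from $s$ to a vertex of $\gamma$ and a walk $v$ back. Then $\rho_\gamma=\rho_{u\gamma v}/\rho_{uv}$. Let $R_s(z)$ list the numbers $\rho_{u\gamma v}(z)$ and $\rho_{uv}(z)$ over all $\gamma$. It is a bounded vector, and $\ell$ is a fixed function of it.

Concatenating closed walks at $s$ multiplies their ratios. So every monomial in $R_s$ equals $\rho_w$ for some closed walk $w$ at $s$. By \eqref{eq:moments}, all moments of the finite measure
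\[
\Pr\bigl(E_0=e_0,\dots,E_n=e_n,\ (R_{s_t}(Z_t))_{t\le n}\in\cdot\,\bigr)
\]
are determined. A measure with bounded support is characterized by its moments, and the theorem follows.
\end{proof}

\section{Sharp Causal Bounds via Backward Induction}

\subsection{Exact Sharpness}

\begin{definition}
A model is \emph{separated} if $\ell$ is injective. It is \emph{admissible} if it is separated or starts in equilibrium. An observational law $P$ is \emph{regular} if $P=P_M$ for some separated model $M$.
\end{definition}

\begin{remark}
Suppose two treatments $a,a'$ can both lead from $s$ to $s'$. Then the odds $p_{(s,a,s')}(z)/p_{(s,a',s')}(z)$ are a quotient of two cycle ratios. A model with a scalar confounder is therefore separated as soon as one such odds function is strictly monotone. Likewise, for a finite $\cZ$ of any size, separation holds for all tables outside a proper algebraic subset.
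\end{remark}

\begin{theorem}[Exact sharpness under persistent confounding]\label{thm:main}
Let $P$ be regular, and let $M$ be any separated model with $P_M=P$. For every set $G$, horizon $T$, outcome $y$ and regime $d$,
\[
\{V^d(M'):\ M'\text{ admissible},\ P_{M'}=P\}
=\bigl[\underline\theta^d(M),\,\overline\theta^d(M)\bigr].
\]
Moreover, every admissible model with law $P$ has these same oracle bounds.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The inputs of the recursion \eqref{eq:rec} can be read from the law in Theorem~\ref{thm:recon}. They are the law of $(S_0,\Lambda_0)$ and the conditional law of $(E_t,\Lambda_{t+1})$ given $(S_t,\Lambda_t)$.

By Proposition~\ref{prop:oracle}, the interval stays sharp in any nonempty subclass of the admissible models with law $P$ that is defined through $(\cZ,K_s,\mu_s,\nu_s,p)$. Further knowledge of these objects cannot shorten it. Note also that regularity is a property of the observational law. An analyst who assumes an equilibrium start need not assume that the true model is separated.

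\begin{corollary}[Markov data]\label{cor:markov}
Suppose that under $P$ each move $e$ has a fixed probability $\bar p_e>0$ given any past ending at $e^-$. Then the identified set for $V^d$ over all admissible models is exactly the interval of \citet{AF}. Their maximin regime remains maximin.
\end{corollary}

\begin{proof}
The model with one hidden state and table $\bar p$ is separated and generates $P$. At every reachable state, its recursion \eqref{eq:rec} is theirs. Apply Theorem~\ref{thm:main} to each regime.
\end{proof}

When $G=\varnothing$, the interval in Theorem~\ref{thm:main} is a point. In that case a condition weaker than separation also gives identification. It allows, for instance, a high-dimensional confounder acting through an index that is not itself Markov.

\begin{corollary}[Point identification]
Let $G=\varnothing$. Among models in which every $\pi(a\mid s,\cdot)$ is a Borel function of $\ell$, the observational law determines $V^d$.
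\end{corollary}

\begin{proof}
Here $\kappa_t=p/\pi$ and $\pi(a\mid S_t,Z_t)=\Pr(A_t=a\mid S_t,\Lambda_t)$. So \eqref{eq:factor} and its interventional version give
\[
V^d=\E\Bigl[y(S_T)\prod_{t<T}\frac{\ind\{A_t=d_t(S_t)\}}{\Pr(A_t=d_t(S_t)\mid S_t,\Lambda_t)}\Bigr].
\]
Theorem~\ref{thm:recon} determines the right side.
\end{proof}

\subsection{Finite Follow-up}

Theorem~\ref{thm:recon} uses arbitrarily long trajectories, and its limit is slow when the confounder is fast. One might fear that a model could nearly match the data and still have a value far outside the bounds. When contemporaneous confounding is permitted, the next theorem rules this out for autonomous confounders.

Fix $c>0$ and let $G$ contain every stage. Let $\cM_c$ be the class of autonomous models that start in equilibrium, satisfy $p_e\ge c$ and $\Pr(S_0=s)\ge c$, and are \emph{embeddable}. This last condition means that every positive root $K^{1/m}$ is a Markov operator. It holds whenever $Z$ is sampled from a continuous-time reversible process. The class places no limit on the dimension or the speed of the confounder.

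We say that observational laws converge if the probability of every finite trajectory converges.

\begin{theorem}[Compactness]\label{thm:compact}
The set $\{(P_M,V^d(M)):M\in\cM_c\}$ is compact.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:compact}.
\end{proof}

Suppose that $N$ independent subjects are each followed for $n_N$ stages, where $n_N\to\infty$. Enumerate the finite trajectories as $B_1,B_2,\dots$, and let $\widehat P$ be the empirical law. Let $C_N$ be the set of values $V^d(M)$ over those $M\in\cM_c$ that satisfy
\[
|P_M(B_j)-\widehat P(B_j)|\le\epsilon_{N,j}:=\sqrt{\log(4Nj^2)/(2N)}
\]
for every $B_j$ with at most $n_N$ stages.

\begin{corollary}[Confidence sets]\label{cor:ci}
Let $P$ be generated by a model in $\cM_c$, and put
\[
I_c(P)=\{V^d(M):M\in\cM_c,\ P_M=P\}.
\]
There are numbers $\delta_N\to0$ such that, with probability at least $1-1/N$, the set $C_N$ contains $I_c(P)$ and lies within distance $\delta_N$ of it. If $P$ is regular, then $I_c(P)$ is the interval of Theorem~\ref{thm:main}.
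\end{corollary}

\begin{proof}
By Hoeffding's inequality, $P$ itself satisfies all the constraints except with probability at most $\sum_j(2Nj^2)^{-1}<1/N$. On that event $C_N\supseteq I_c(P)$, and every model contributing to $C_N$ satisfies $|P_M(B_j)-P(B_j)|\le2\epsilon_{N,j}$ for the trajectories used.

Let $\delta_N$ be the supremum of the distance from $V^d(M)$ to $I_c(P)$ over the models in $\cM_c$ that satisfy these last inequalities. Along any sequence of such models with $N\to\infty$, the laws converge to $P$. By Theorem~\ref{thm:compact}, every limit point of their values lies in $I_c(P)$. Hence $\delta_N\to0$. The final claim follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:oracle}.
\end{proof}

Near a Markov law there is an explicit bound. Write $P_s=P(\cdot\mid S_0=s)$. For $e=(s,a,s')$, put $\bar p_e=P_s(E_0=e)$ and
\[
\begin{aligned}
\Delta_e={}&P_s(E_0=E_2=e)-\bar p_e\,P_s(E_0=e,\,S_2=s)\\
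&-\bar p_e\,P_{s'}(E_1=e)+\bar p_e^{\,2}\,P_{s'}(S_1=s).
\end{aligned}
\]
This number involves only three transitions. It vanishes if they are Markov with table $\bar p$. Let $[\underline\theta^d_0,\overline\theta^d_0]$ be the interval of \citet{AF} computed from the law of $S_0$ and the table $\bar p$, with every stage confounded.

\begin{proposition}[Three transitions]\label{prop:three}
Suppose that for every move from $s$ to $s'$ there is a move from $s'$ to $s$. Let $M$ be autonomous, start in equilibrium, and satisfy $p_e\ge c$. Then every $\Delta_e$ is nonnegative, and $V^d(M)$ lies within distance
\[
\frac{(T-1)(\max y-\min y)}{2}\sum_e\sqrt{\Delta_e/c}
\]
of $[\underline\theta^d_0,\overline\theta^d_0]$. The law $P_M$ need not be regular.
\end{proposition}

\begin{proof}
For $e=(s,a,s')$, put $g_e=p_e-\bar p_e$, so that $\int g_e\,d\mu=0$. Let $F(z)\ge c$ be the total probability of the moves from $s'$ to $s$. Expanding by \eqref{eq:factor} and using self-adjointness,
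\[
\Delta_e=\langle g_e,KFKg_e\rangle=\int F\,(Kg_e)^2\,d\mu\ \ge\ c\,\|Kg_e\|_2^2.
\]
Since $Kg_e$ has mean zero, it follows that
\begin{equation}\label{eq:neg}
\int\max(-Kg_e,0)\,d\mu=\tfrac12\|Kg_e\|_1\le\tfrac12\sqrt{\Delta_e/c}.
\end{equation}

Let $w_t$ be the upper value functions for the table $\bar p$. With $a=d_t(s)$ and $b=\max_{s'\in\cS(s,a)}w_{t+1}(s')$, they satisfy
\[
w_t(s)=b-\sum_{s'}\bar p_{(s,a,s')}\bigl(b-w_{t+1}(s')\bigr).
\]
Now work under the regime. For $t\ge1$, condition on $S_0,\dots,S_t$ and $Z_0,\dots,Z_{t-1}$. Because $\kappa_t\ge p$, each move $e=(S_t,d_t(S_t),s')$ has conditional probability at least $\bar p_e+Kg_e(Z_{t-1})$. The conditional mean of $w_{t+1}(S_{t+1})$ is therefore at most
\[
w_t(S_t)+(\max y-\min y)\sum_e\max\bigl(-Kg_e(Z_{t-1}),0\bigr).
\]
At $t=0$ there is no error term, since $Z_0$ is independent of $S_0$. By autonomy, $Z_{t-1}$ has law $\mu$ under the regime as well. Summing over $t$ and applying \eqref{eq:neg} gives the upper bound. Replacing $y$ by $-y$ gives the lower bound.
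\end{proof}

\section{Examples}

In all three examples $\cS=\{-1,1\}$, $\cA=\{0,1\}$, every move is allowed, and $S_0$ is uniform. We take $T=2$, $y(s)=s$ and $d_0=d_1\equiv1$. Every stage belongs to $G$ unless stated otherwise.

\subsection{A Continuous Confounder behind Binary Data}

Let $Z$ be the stationary diffusion on $[-1,1]$ with generator $\frac\vartheta2\partial_z(1-z^2)\partial_z$, independent of $S_0$. It is reversible with respect to the uniform law and has spectral gap $\vartheta$. It satisfies $\E[Z_1\mid Z_0]=\lambda Z_0$ with $\lambda=e^{-\vartheta}$. For $0<|\zeta|<1$ and $|\eta|<1$, take
\[
p_{(s,a,s')}(z)=\tfrac14\bigl(1+(2a-1)\zeta sz\bigr)(1+\eta ss'z).
\]
No finite window of observations is complete for $Z_t$. However, the loop $(s,1,s)$ has cycle ratio $(1+\zeta sz)/2$, so the model is separated.

One step of \eqref{eq:rec} gives
\[
\begin{aligned}
\overline W_1(s,z)&=\tfrac12\bigl(1+\eta\zeta z^2+(\eta-\zeta)sz\bigr),\\
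\underline W_1(s,z)&=\tfrac12\bigl(-1+\eta\zeta z^2+(\eta+\zeta)sz\bigr).
\end{aligned}
\]
A second step, with $\E Z_0^2=1/3$ and $\E|Z_0|=1/2$, gives the sharp interval
\[
\Bigl[\frac{\eta\zeta}6-\frac12-\frac{\lambda|\eta+\zeta|}8,\ \
\frac{\eta\zeta}6+\frac12+\frac{\lambda|\eta-\zeta|}8\Bigr].
\]
The contemporaneous analysis would use $\bar p_{(s,1,s')}=(1+\eta\zeta s'/3)/4$ and report $\eta\zeta/6\pm1/2$, which is too narrow. When $\eta=0$, the shortfall at each end is $\lambda|\zeta|/8$, while $\Delta_e=\lambda^2\zeta^2/96$. So the square root in Proposition~\ref{prop:three} cannot be replaced by a higher power.

The example also shows why Theorem~\ref{thm:compact} needs contemporaneous confounding. With $G=\varnothing$, the identified value is $\eta^2\E[S_0Z_0Z_1]=0$ for every $\vartheta$. As $\vartheta\to\infty$, the observational law converges to the Markov law with table $\bar p$. At that law, $G=\varnothing$ gives the value $\eta\zeta/3$. Point identification is thus discontinuous when $\eta\ne0$, whereas the interval $\eta\zeta/6\pm1/2$ contains both values.

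\subsection{Two Confounders That Do Hide}\label{sec:counter}

\paragraph{Reversibility cannot be dropped.}
Let $\xi_0,\xi_1,\dots$ be independent fair signs, independent of $S_0$, and let $Z_t=(\xi_t,\xi_{t+1})$. This is a stationary Markov chain, but it is not reversible. Take $p_{(s,a,s')}(Z_t)=(1+\eta ss'\xi_t)/4$ with $0<\eta<1$. Each sign enters only one observed move. The observed process is therefore Markov with $\bar p_e=1/4$, and $\overline\theta^d_0=1/2$.

Under the regime, send the subjects whose natural treatment is $0$ to $S_1=\xi_1$ at stage $0$, and to $S_2=1$ at stage $1$. Then $\E[S_1\xi_1]=1/2$ and $V^d=1/2+\eta/4>\overline\theta^d_0$.

\paragraph{Admissibility cannot be dropped.}
This construction is an intertwining in the sense of \citet{RP} and \citet{DF}. Let $Z_t\in\{-1,1\}$ keep its sign with probability $3/4$, and let $\mu$ be uniform. Given $S_0=s$, let $Z_0$ have density $1+sz/4$. Put
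\[
\bar p_{(s,1,s')}=\frac18,\qquad
\bar p_{(s,0,s')}=\frac38+\frac{ss'}4,\qquad
p_{(s,a,s')}(z)=\bar p_{(s,a,s')}\,\frac{1+s'z/2}{1+sz/4}.
\]
Assumptions~\ref{ass:graph}--\ref{ass:rev} hold. But $\ell$ is constant, and the model does not start in equilibrium.

Suppose $Z_t$ has density $1+S_tz/4$ given the observed past. Then a move $e$ from $S_t$ has probability $\bar p_e$. After it, $Z_t$ has density $1+e^+z/2$, and $Z_{t+1}$ has density $1+e^+z/4$. By induction the observed process is Markov with table $\bar p$, for which $\overline\theta^d_0=3/4$.

At stage $0$, the continuation values in \eqref{eq:rec} are $4/5$ for both successors when $z=1$. When $z=-1$, they are $3/5$ for $s'=1$ and $11/15$ for $s'=-1$. Keeping every natural next state gives the value $3/4$. The event $\{A_0=0,S_1=1,Z_0=-1\}$ has probability $3/32$, and redirecting it gives
\[
\overline\theta^d(M)=\frac34+\frac3{32}\cdot\frac2{15}=\frac{61}{80}>\overline\theta^d_0.
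\]

\section{Conclusion}

At a regular law, the sharp bounds over admissible models are those of an analyst who observes the persistent confounder. Their width is due to contemporaneous confounding alone. For Markov data they are the bounds of \citet{AF}, which therefore hold in a much larger class than the one for which they were derived. Theorem~\ref{thm:compact} gives their model a further role: it describes the part of a reversible confounder that moves too fast for the visit schedule to resolve.

The results require a table that is stable in time and states that can be revisited, so they do not cover full-history states or absorbing outcomes. At laws that are not regular, Corollary~\ref{cor:ci} and Proposition~\ref{prop:three} still apply, but we have no recursion for the sharp bounds. We also give no rate or efficient algorithm for the confidence sets. Finally, a regime cannot consult $Z_t$. For non-Markov data the maximin regime is identified, but it need not be obtainable by a single backward induction.

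\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that the staying probabilities supply what the cycle ratios leave out.

\begin{lemma}\label{lem:gauge}
Let $(p_e)$ and $(p'_e)$ be positive tables, each summing to one over the moves out of every state. If they have the same cycle ratios and the same staying probabilities, they are equal.
\end{lemma}

\begin{proof}
The quotients $p'_e/p_e$ have product one around every simple cycle, and hence around every closed walk. Fix a root, and let $\alpha(s)$ be their product along a walk from the root to $s$. This does not depend on the walk, because any two such walks can be closed by the same return walk. Thus $p'_e=p_e\,\alpha(e^+)/\alpha(e^-)$. Summing over the moves out of $s$ gives
\[
\alpha(s)=\sum_{e:\,e^-=s}p_e\,\alpha(e^+).
\]
If $\alpha$ is maximal at $s$, it is then maximal at every successor of $s$. By strong connectivity, $\alpha$ is constant.
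\end{proof}

Let $M$ be separated. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. We may therefore identify $\cZ$ with $\ell(\cZ)$, so that $\ell$ is the identity and $Z_t=\Lambda_t$ in $M$. Primes refer to a second model $M'$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $M'$ be admissible with $P_{M'}=P_M$. For every $t$, almost surely in $M'$, we have $\Lambda'_t\in\cZ$, and every move $e$ with $e^-=S_t$ satisfies
\begin{equation}\label{eq:rigid}
p'_e(Z'_t)=p_e(\Lambda'_t),\qquad
K'_{e^+}\bigl(Z'_t,(\ell')^{-1}(\cdot)\bigr)=K_{e^+}(\Lambda'_t,\cdot).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:recon}, the process $(S_t,A_t,\Lambda_t)$ has the same law in both models. In particular, $\Lambda'_t\in\cZ$ almost surely.

Suppose first that $M'$ is separated. Then $Z'_t$ and $\Lambda'_t$ generate the same $\sigma$-field. For a Borel set $B$, on the event $S_t=e^-$, both
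\[
p'_e(Z'_t)\,K'_{e^+}\bigl(Z'_t,(\ell')^{-1}(B)\bigr)
\quad\text{and}\quad
p_e(\Lambda'_t)\,K_{e^+}(\Lambda'_t,B)
\]
are versions of $\Pr(E_t=e,\Lambda'_{t+1}\in B\mid S_t,\Lambda'_t)$. Let $B$ run through a countable generating algebra. Since $p_e>0$, we obtain \eqref{eq:rigid}.

Now suppose that $M'$ starts in equilibrium. The measures $\mu'_s$ have the same null sets, and the law of each $Z'_t$ is absolutely continuous with respect to them. So it suffices to prove the two identities at almost every point of $\cZ'$. Note that $\ell'$ takes values in $\cZ$ almost everywhere, because $\Lambda'_0\in\cZ$.

\emph{The table.} Fix $s$. For $k=1,2$, define the weights
\[
D_k=\frac{\ind\{S_0=\dots=S_k=s\}}{P(S_0=s)\prod_{t<k}\sigma_s(\Lambda_t)}.
\]
Here $\sigma_s$ is always the staying probability of $M$, and in $M'$ we read $\Lambda'_t$ for $\Lambda_t$. Each $D_k$ has the same mean in the two models.

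In $M$ the denominators cancel the probabilities of staying, so both means are one. In $M'$, put $h=\sigma'_s/(\sigma_s\circ\ell')$, a bounded function. The two means are $\int h\,d\mu'_s$ and $\int h\,K'_sh\,d\mu'_s$. Since $K'_s$ is self-adjoint and fixes constants,
\[
\int(h-1)\,K'_s(h-1)\,d\mu'_s=1-2+1=0.
\]
Positive definiteness gives $h=1$ almost everywhere. This holds for each $s$. So, for almost every $z'$, the tables $p'(z')$ and $p(\ell'(z'))$ have the same staying probabilities. They also have the same cycle ratios, namely $\ell'(z')$. By Lemma~\ref{lem:gauge} they are equal.

\emph{The dynamics.} Fix $s$ again, and use $D_2$ as a probability density in each model. In $M$, it makes $(\Lambda_0,\Lambda_1,\Lambda_2)$ a Markov chain with kernel $K_s$. In $M'$, since $h=1$, it makes $(Z'_0,Z'_1,Z'_2)$ a stationary reversible chain with kernel $K'_s$. Write $\E^*$ for expectation under this last law.

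By Theorem~\ref{thm:recon}, the image $(\Lambda'_0,\Lambda'_1,\Lambda'_2)$ of that chain is Markov with kernel $K_s$. Its law is also invariant under time reversal. For a bounded Borel function $g$, set
\[
X=K'_s(g\circ\ell')(Z'_1),\qquad \bar X=K_sg(\Lambda'_1).
\]
These are the conditional means of $g(\Lambda'_2)$ given $Z'_1$ and given $\Lambda'_1$, respectively. Hence $\bar X=\E^*[X\mid\Lambda'_1]$. By reversal, they are also the corresponding conditional means of $g(\Lambda'_0)$. Applying the Markov property of each chain at time $1$ gives
\[
\E^*[X^2]=\E^*\bigl[g(\Lambda'_0)g(\Lambda'_2)\bigr]=\E^*[\bar X^2].
\]
Thus $\E^*[(X-\bar X)^2]=0$. Letting $g$ run through the indicators of a countable generating algebra gives the second identity in \eqref{eq:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M'$ be admissible with law $P$. We claim that, for every $t\le T$,
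\[
\overline W'_t(S_t,Z'_t)=\overline W_t(S_t,\Lambda'_t)\qquad\text{almost surely in }M'.
\]
At $t=T$ both sides equal $y(S_T)$. Suppose the claim holds at $t+1$. Every move out of $S_t$ has positive conditional probability given $(S_t,Z'_t)$. So almost surely, for every such move $e$,
\[
\overline W'_{t+1}(e^+,z')=\overline W_{t+1}(e^+,\ell'(z'))
\qquad\text{for }K'_{e^+}(Z'_t,\cdot)\text{-almost every }z'.
\]
By the second identity in \eqref{eq:rigid}, the integrals in \eqref{eq:rec} agree in the two models. By the first, the feasible sets agree. This proves the claim at $t$.

The pair $(S_0,\Lambda_0)$ has the same law in both models, so $\overline\theta^d(M')=\overline\theta^d(M)$. The same argument applies to the lower bound. Proposition~\ref{prop:oracle}, applied to $M'$, now places $V^d(M')$ in the stated interval. Applied to $M$, it shows that every point of the interval is attained by a separated model with law $P$.
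\end{proof}

\section{Proof of Theorem~\ref{thm:compact}}\label{app:compact}

Take a sequence $M_n\in\cM_c$, with kernels $K_n$ and reversing measures $\mu_n$. We construct $M\in\cM_c$ whose law and value are the limits of those of a subsequence.

For $e=(s,a,s')$ and $t<T$, write $\kappa_{t,e}=\kappa_t(s'\mid s,a,\cdot)$. In every $M_n$,
\begin{equation}\label{eq:constraints}
p_e\ge c,\qquad \sum_{e:\,e^-=s}p_e=1,\qquad
\kappa_{t,e}\ge p_e,\qquad \sum_{s'}\kappa_{t,(s,a,s')}=1.
\end{equation}
By \eqref{eq:factor}, each finite-trajectory probability, and also $V^d$, is a finite linear combination of terms
\begin{equation}\label{eq:terms}
\Pr(S_0=s)\,\langle1,h_0Kh_1K\cdots Kh_k\rangle,
\end{equation}
where each $h_i$ is some $p_e$ or $\kappa_{t,e}$. The coefficients do not depend on the model.

\emph{Step 1: a limit chain.} Consider the countable set of formal expressions built from the symbols $1$, $p_e$ and $\kappa_{t,e}$. The allowed operations are rational linear combination, multiplication, and application of operator symbols $R_1,R_2,\dots$. In $M_n$, interpret $R_m$ as $K_n^{1/m}$. Markov operators do not increase the supremum norm. Each expression $\tau$ therefore becomes a function $\tau_n$ bounded by a constant $C_\tau$ that does not depend on $n$. The family $(\tau_n)_\tau$ maps the hidden space of $M_n$ into the compact metrizable space
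\[
\mathcal X=\prod_\tau[-C_\tau,C_\tau].
\]

Let $\Gamma_{n,m}$ be the image on $\mathcal X^2$ of the symmetric measure $\mu_n(dz)K_n^{1/m}(z,dz')$. Pass to a subsequence along which the law of $S_0$ converges and $\Gamma_{n,m}\to\Gamma_m$ weakly for every $m$. The limits are symmetric and have a common marginal $\mu$. Each defines a self-adjoint Markov operator on $L^2(\mu)$, which we again call $R_m$.

Write $x_\tau$ for the coordinates on $\mathcal X$. A polynomial identity or weak inequality among finitely many coordinates defines a closed set. If it holds almost everywhere in every $M_n$, it therefore holds $\mu$-almost everywhere. This applies to $x_1=1$, to $x_{\tau\tau'}=x_\tau x_{\tau'}$, to the rational linear relations, to $x_{(R_m)^m\tau}=x_{R_1\tau}$, and to \eqref{eq:constraints}. By the Stone--Weierstrass theorem, the coordinates are then dense in $L^2(\mu)$.

For continuous $\varphi$, the identity
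\[
\int\varphi(x)\,x'_\tau\,\Gamma_m(dx,dx')=\int\varphi(x)\,x_{R_m\tau}\,\mu(dx)
\]
holds because it holds before the limit. Hence $R_mx_\tau=x_{R_m\tau}$. In the same way, $\langle x_\tau,R_mx_\tau\rangle\ge0$. By density, every $R_m$ is positive semidefinite and $(R_m)^m=R_1$. Put $K=R_1$, so that $R_m=K^{1/m}$.

The inner product in \eqref{eq:terms} is the integral of a single coordinate. So each term \eqref{eq:terms} converges to the same term formed with $\mu$, $K$ and the limiting law of $S_0$.

\emph{Step 2: removing the fast part.} The operator $K$ may fail to be injective. By the spectral theorem, $K^{1/m}$ converges strongly to the orthogonal projection $\Pi$ onto $(\ker K)^\perp$. As a limit of Markov operators, $\Pi$ preserves positivity and constants.

If $\Pi h=h$, then $\Pi|h|\ge|h|$. The two sides have the same integral, so $\Pi|h|=|h|$. The range of $\Pi$ is thus a closed vector sublattice of $L^2(\mu)$ that contains the constants. Such a subspace is $L^2(\mathcal G)$ for a $\sigma$-field $\mathcal G$, and so $\Pi$ is conditional expectation given $\mathcal G$.

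It follows that $\Pi h\Pi=(\Pi h)\Pi$ as operators, for every bounded $h$. We also have $K=\Pi K\Pi$ and $\Pi1=1$. Replacing each $p_e$ and $\kappa_{t,e}$ by its conditional expectation therefore leaves all the terms \eqref{eq:terms} unchanged. It also preserves \eqref{eq:constraints}. On $L^2(\mathcal G)$, the operator $K$ is self-adjoint and positive definite, and all its positive roots are Markov.

\emph{Step 3: the limit model.} Since $L^2(\mathcal G)$ is separable, $\mathcal G$ is generated up to null sets by one real random variable. Take $\cZ=\mathbb R$, with the law of that variable as reversing measure. The restriction of $K$ is represented by a reversible Markov kernel on $\cZ$. Choose versions of $\Pi p_e$ and $\Pi\kappa_{t,e}$ that satisfy \eqref{eq:constraints} everywhere. Let $Z$ be stationary, and let $S_0$ be independent of it with the limiting baseline law.

Every stage belongs to $G$, so the construction in Proposition~\ref{prop:oracle} realizes this table and these structural kernels. For $t\ge T$, use $\kappa_t=p/\pi$. The resulting model lies in $\cM_c$ and has the limiting law and the limiting value. \qed

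\end{document}
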